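# Matching Binary Relevance with Few Classifiers: Optimal Label Selection under Hamming Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Binary relevance trains one classifier for each of $d$ labels. Label selection trains only $c\ll d$ of them and decodes the rest. We determine how much Hamming loss this costs. Suppose the label vectors lie in an arbitrary set $\mathcal H\subseteq\{0,1\}^d$ of chain length $L$, a parameter that never exceeds the rank of $\mathcal H$ and can be exponentially smaller. We show that $O(L/\epsilon^2)$ sampled labels match the expected test loss of binary relevance within a factor $1+\epsilon$, for every base learner and every data distribution. The bound has no logarithmic factors, and sampling and decoding take time polynomial in $d$ and $|\mathcal H|$. For every fixed $\eta>0$, a constant factor is already possible with $(1+\eta)L$ labels. We also determine, at every budget, the optimal ratio for column subset selection with arbitrary decoders against the best rank-$k$ approximation over $\mathbb F_2$. It is $1+\Theta(\sqrt{k/c})$ for $c\ge 2k$, and $\Theta(\min\{k,\frac kt\log\frac{2k}t\})$ for $c=k+t\le 2k$.

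## 1. Introduction

In multi-label problems such as image tagging and text categorization, the number of labels $d$ can be very large. The standard baseline, binary relevance (BR), then becomes expensive, since it trains $d$ classifiers. Label selection (Balasubramanian & Lebanon, 2012; Bi & Kwok, 2013) trains classifiers for a few of the original labels and infers the others. Its appeal is that it creates no new learning problem, so any base learner can be used unchanged.

The basic question is whether a few of the BR classifiers can predict as well as all of them. Bi & Kwok (2013) approached it through the column subset selection problem (CSSP). They split the loss into an encoding error and the error of the trained classifiers. They then argued that $k$ labels give an encoding error within a constant factor of the best rank-$k$ error, and that decoding does not amplify classifier errors. Neither property holds in general for their linear decoder. With $k$ columns, a factor $\sqrt{k+1}$ in Frobenius norm can be necessary (Deshpande et al., 2006). Moreover, when one of $d$ identical nonzero columns is selected, the decoder has norm $\sqrt d$.

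In this paper, we show that both goals can be reached with suitable sampling and nonlinear decoding. We work directly with Hamming loss, and the factor in each goal tends to one at the optimal rate. The label structure need not be linear, and the guarantee holds on test data. The main tool is a combinatorial replacement for leverage scores. The scores sum to $O(L)$ and bound the VC dimension of every neighborhood in the label space. This removes the union bound that usually costs a logarithmic factor.

Section 2 reviews earlier work. Section 3 presents the algorithm and its analysis. Section 4 proves lower bounds, and the last section discusses what remains open.

**Notation:** For $y,h\in\{0,1\}^d$, let $\Delta(y,h)=\{j:y_j\ne h_j\}$, so that $\|y-h\|_1=|\Delta(y,h)|$. We write $y_C$ for the restriction of $y$ to $C$, and $w(A)=\sum_{j\in A}w_j$. The vector $\chi$ has independent uniform $\pm1$ entries, and $R(\mathcal G)=\mathbb E\sup_{g\in\mathcal G}\langle\chi,g\rangle$. The symbols $\kappa_i$ and $O(\cdot)$ involve only absolute constants, and $\log$ has base 2.

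Besides symmetrization and the Chernoff, Sauer and Pinsker bounds, we use two standard facts (Ledoux & Talagrand, 1991, Ch. 4; Vershynin, 2018, Sec. 8.3).

- **(F1)** If a family $\mathcal A\ni\emptyset$ on $m$ points has VC dimension at most $v$, then $(\mathbb E\max_{A\in\mathcal A}|\chi(A)|^4)^{1/4}=O(\sqrt{vm})$. This is Dudley's bound combined with Kahane's inequality.
- **(F2)** Applying a $\lambda$-Lipschitz function to each coordinate multiplies $R(\mathcal G)$ by at most $\lambda$.

## 2. Related Work

### 2.1. Label Transformation and Selection

Label transformation learns linear combinations of the labels, chosen at random (Hsu et al., 2009) or by principal component analysis (Tai & Lin, 2012). Its guarantees involve the error on these new targets, which may be harder to learn than the original labels. Label selection keeps the original targets. Balasubramanian & Lebanon (2012) choose them by group-sparse regression, and Bi & Kwok (2013) by leverage score sampling.

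### 2.2. Column Subset Selection Problem

For squared error, $c$ columns achieve the ratio $(c+1)/(c+1-k)$ against the best rank-$k$ approximation (Guruswami & Sinop, 2012). For a known subspace, $O(k/\epsilon)$ coordinates chosen without seeing the target give ratio $1+\epsilon$ (Chen & Price, 2019).

Less is known for Hamming loss. Over $\mathbb F_2$, exactly $k$ columns with a linear decoder give ratio $k/2+O(1)$, and this is asymptotically tight (Dan et al., 2018). For a broad class of entrywise losses, $\mathrm{poly}(k\log d)$ columns give a $\mathrm{poly}(k)$ ratio (Song et al., 2019). Herold et al. (2025) find a $(1+\epsilon)$-approximate $\ell_1$ nearest neighbor among $M$ points, with constant probability, from $O(M\log M/\epsilon^3)$ coordinates.

### 2.3. Code Sparsification

A sparsifier reweights a few coordinates so as to preserve the weights of all codewords (Khanna et al., 2024). Brakensiek & Guruswami (2025) showed that chain length governs the size of weighted sparsifiers up to logarithmic factors; see also Lovett et al. (2026). Building on Reis & Rothvoss (2026), Basu et al. (2026) obtained size $O(k/\epsilon^2)$ for binary linear codes.

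A sparsifier controls distances within a code, whereas the predictions of imperfect classifiers lie outside it. Even with unbiased weights, the triangle inequality then gives only the factors $2+\epsilon$ and $3+\epsilon$ in guarantees (D) and (R) below. We use sparsification only to obtain a rough initial estimate.

## 3. Proposed Algorithm

A *label model* is a set $\mathcal H\subseteq\{0,1\}^d$ with at least two elements. Examples are the row space of a low-rank approximation of the label matrix, or a set of cluster prototypes. Let $\mathcal D=\{\Delta(h,h'):h,h'\in\mathcal H\}$.

A set $S$ *determines* label $j$ if any two members of $\mathcal H$ that agree on $S$ also agree on $j$. Equivalently, every $D\in\mathcal D$ containing $j$ meets $S$. A *chain* is a sequence of labels, none of which is determined by its predecessors. The *chain length* $L$ is the largest length of a chain.

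The differences witnessing a chain form a triangular matrix. Hence $L$ is at most the rank of $\mathcal H$ over any field. It equals the dimension if $\mathcal H$ is *linear*, that is, a subspace of $\mathbb F_2^d$. Each label of a chain refines the induced partition of $\mathcal H$, and a maximal chain determines all labels, so $\log|\mathcal H|\le L<|\mathcal H|$.

Chain length can be far smaller than rank. For $M$ random vectors in $\{0,1\}^M$, the rank is close to $M$ but $L=O(\log M)$ with high probability. Indeed, the witness pairs of a chain of length $l$ form a forest on $\mathcal H$. Each of the at most $M^{3l}$ candidates therefore succeeds with probability at most $2^{-l(l-1)/2}$.

We select a random set $C$ of labels, and a decoder sees only $y_C$. We ask for two guarantees, each **for all $y\in\{0,1\}^d$ and all $h\in\mathcal H$**:

$$\mathbb E\|\hat y_{\rm D}-h\|_1\le\rho\,\|y-h\|_1,\tag{D}$$

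$$\mathbb E\|\hat y_{\rm R}-y\|_1\le\rho\,\|y-h\|_1.\tag{R}$$

In (D), $h$ is the truth and $y$ is the vector of predictions, so $\rho$ bounds the amplification of errors by decoding. In (R), $y$ is the vector to be reconstructed, so $\rho$ is the CSSP approximation ratio.

**Theorem 1.** *For every label model and every $c\ge L$, there are a random set $C$ of at most $c$ labels, drawn without reference to $y$, and decoders satisfying (D) and (R) with*

$$\rho=\begin{cases}1+O\big(\sqrt{L/c}\big)&\text{if }c\ge2L,\\[2pt] O\big(\min\{L,\ (L/t)^2\log(2L/t)\}\big)&\text{if }c=L+t\le 2L,\\[2pt] O\big(\min\{L,\ (L/t)\log(2L/t)\}\big)&\text{if }c=L+t\le 2L\text{ and }\mathcal H\text{ is linear.}\end{cases}$$

*For $t=0$, the minima are read as $L$. Given $\mathcal H$ and $L$, selection and decoding take expected time $\mathrm{poly}(d,|\mathcal H|)$ if $c\ge\kappa_0L$, and $\mathrm{poly}(d,2^L)$ otherwise.*

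Any upper bound on the chain length can be used in place of $L$. We assume $c<d$, since otherwise all labels can be selected. Sections 3.1–3.3 treat $c\ge\kappa_0L$, and Section 3.4 treats smaller budgets.

### 3.1. Proposed Randomized Sampling

Algorithm 1 selects two groups of labels. The first, $\operatorname{supp}w$, gives a rough estimate. The second, $T$, corrects it, and is sampled according to scores $\tau_j$ that are powers of two.

For the current scores and a level $\xi$, let $F_\xi=\{i:\tau_i\le\xi\}$. Let $S_\xi$ contain each $i\in F_\xi$ independently with probability $\tau_i$. Label $j$ *fails at level $\xi$* if the estimated probability that $S_\xi$ does not determine $j$ exceeds $3/8$. With $O(\log d)$ samples per estimate, all estimates in a run are within $1/8$ of the truth with probability at least $1-d^{-2}$. We call such a run *accurate*.

> **Algorithm 1** Label selection for $c\ge\kappa_0L$, where $\kappa_0=\max\{2\kappa_1,144\}$.
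>
> 1. $w\leftarrow(1,\dots,1)$.
> 2. **While** $|\operatorname{supp}w|>\kappa_1L$: find $z$ as in Proposition 1, draw one fair sign $\sigma$, and set $w_j\leftarrow(1+\sigma z_j)w_j$ on $\operatorname{supp}w$.
> 3. $\tau_j\leftarrow\xi_0:=2^{-\lceil\log d\rceil}$ for all $j$.
> 4. **For** $\xi=\xi_0,2\xi_0,\dots,1/2$: **while** some $j$ with $\tau_j=\xi$ fails at level $\xi$, promote it by setting $\tau_j\leftarrow2\xi$.
> 5. Let $s=c/(36L)$. Put each $j$ into $T$ independently with probability $p_j=\min\{1,s\tau_j\}$.
> 6. Return $C=\operatorname{supp}w\cup T$ if $|T|\le c/2$, and $C=\operatorname{supp}w$ otherwise.

Step 2 is iterated partial coloring, as in Reis & Rothvoss (2026). We need unbiased weights and nonlinear models, so we give a proof. It borrows the random linear objective of Eldan & Singh (2018), and the use of unions of codewords from Brakensiek & Guruswami (2025).

**Proposition 1.** *There is a constant $\kappa_2$ with the following property. Let $w\ge0$ have support of size $m$, and suppose $\alpha:=\kappa_2\sqrt{L/m}\le1/10$. In expected polynomial time, one can find $z\in[-1,1]^m$ with at least $m/5$ entries equal to $1$, at least $m/5$ entries equal to $-1$, and*
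$$\Big|\sum_{j\in D}w_jz_j\Big|\le\alpha\,w(D)\qquad\text{for all }D\in\mathcal D.$$

*Proof.* Work on $\operatorname{supp}w$. Let $\mathcal K$ be the convex cone generated by $\mathbf 1$ and the vectors $w\mathbf 1_D$, where products are entrywise. We first show that
$$R(\{\min(f,1):f\in\mathcal K\})=O(\sqrt{Lm}).\tag{1}$$

Let $\mathcal V$ consist of the whole support and all unions of sets of the form $\{j\in D:w_j\ge\theta\}$. Suppose $\mathcal V$ shatters a set $I$ with $|I|\ge2$. Each $j\in I$ then lies in some $D$ that contains no other member of $I$ of weight at least $w_j$. Ordered by decreasing weight, $I$ is a chain. So $\mathcal V$ has VC dimension at most $L$.

Given $f=\beta\mathbf 1+\sum_D\lambda_Dw\mathbf 1_D$, draw independent exponential variables $\theta_D$ with rates $\lambda_D$, and let $V=\bigcup_D\{j\in D:w_j\ge\theta_D\}$. With probability $1-e^{-\beta}$, replace $V$ by the whole support. Then $\Pr(j\in V)=1-e^{-f_j}$. Thus $1-e^{-f}$ lies in the convex hull of the indicators of $\mathcal V$. Since $\min(f_j,1)$ is an $e$-Lipschitz function of $1-e^{-f_j}$, (F1) and (F2) give (1).

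Next, draw $b$ uniformly from $\{\frac1{32},\frac2{32},\dots,1\}^m$. Maximize $\langle b,z\rangle$ over $z\in[-1,1]^m$, subject to $|\langle z,f\rangle|\le\alpha\|f\|_1$ for every generator $f$ of $\mathcal K$. The optimum is at most $m$. By duality and complementary slackness,
$$b=f^+-f^-+\nu,\qquad f^\pm\in\mathcal K,\qquad\alpha\|f^++f^-\|_1\le m,$$
where $\nu_j=0$ whenever $|z_j|<1$.

Put $A=16/\alpha$. At most $m/16$ entries of $f^++f^-$ exceed $A$. Hence, if more than $m/4$ entries satisfy $|z_j|<1$, then $b$ agrees in at least $3m/16$ coordinates with a member of
$$\mathcal G=\{\min(f,A)-\min(f',A):f,f'\in\mathcal K\}.$$
By (1), $R(\mathcal G)=O(A\sqrt{Lm})=O(m/\kappa_2)$.

Let $\psi(u)=\max\{0,1-32|u|\}$. For any fixed $g_j$, we have $\mathbb E\psi(g_j-b_j)\le1/32$. By symmetrization and (F2), for large enough $\kappa_2$,
$$\mathbb E\sup_{g\in\mathcal G}\sum_j\psi(g_j-b_j)\le\frac m{32}+64R(\mathcal G)\le\frac m{16}.$$
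By Markov's inequality, with probability at least $2/3$, at least $3m/4$ entries of $z$ are $\pm1$. Since $|\sum_jz_j|\le m/10$, each sign then occurs at least $\frac12(\frac34-\frac14-\frac1{10})m=m/5$ times. We redraw $b$ until this happens. □

Take $\kappa_1=(40\kappa_2)^2$. Each round of step 2 shrinks the support to at most $4/5$ of its size. The values of $\alpha$ therefore sum to at most $1/4$, and finally $w(D)\ge\frac34|D|$. Moreover, $w$ is a martingale. To keep the numbers short, we round the weights without bias to multiples of $d^{-2}$ after each of the $O(\log d)$ rounds. This costs at most a further $|D|/4$. Hence
$$|\operatorname{supp}w|\le\kappa_1L,\qquad\mathbb Ew_j=1\ \text{ for all }j,\qquad w(D)\ge|D|/2\ \text{ for all }D\in\mathcal D.\tag{2}$$

We now turn to the scores. Their layered construction adapts the matroid decomposition of Feldman et al. (2016).

**Proposition 2.** *In an accurate run, the final scores satisfy $\sum_j\tau_j\le9L$. For every level $\xi\le1/2$, each $j\in F_\xi$ is determined by $S_\xi$ with probability at least $1/2$.*

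*Proof.* When level $\xi$ ends, $F_\xi$ and its scores are final, and no label of score $\xi$ fails. Enlarging a sample only determines more labels, so the second claim follows.

Order the labels by increasing final score. Among promoted labels of equal score, use the reverse order of their last promotions. Let $S$ contain each $i$ independently with probability $\tau_i/2$.

Consider the last promotion of a label $j$, from $\xi$ to $2\xi$. At that time, every predecessor $i$ of $j$ was in $F_\xi$, with a score at least half its final one. So the predecessors of $j$ in $S$ fail to determine $j$ with probability at least $1/4$. The members of $S$ not determined by their predecessors in $S$ form a chain. Taking expectations, the promoted labels satisfy $\sum\tau_j/8\le L$. The other labels contribute at most $d\xi_0\le1$. □

The next proposition is the key property of the scores. The inequality inside its proof is a version, with unequal sampling rates, of the $\ell_\infty$ inequality of Samorodnitsky (2020).

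**Proposition 3.** *In an accurate run, fix a level $\xi\le1/4$, a vector $h_0\in\mathcal H$ and $r>0$. The family of sets $A=\Delta(h,h_0)\cap F_\xi$ with $h\in\mathcal H$ and $\tau(A)\le r$ has VC dimension at most $12r$.*

*Proof.* Suppose $I$ is shattered, and fix $2^{|I|}$ members with distinct traces on $I$. Give member $A$ the mass $\prod_{j\in A}(1-2\tau_j)\ge e^{-4r}$.

Reveal $S_\xi$ one label at a time. At label $j$, first remove the factor $1-2\tau_j$ from every mass in which it occurs. Let $W$ be the resulting total mass, and $a$ the fraction of it carried by sets containing $j$. If $j\in S_\xi$, split the surviving sets according to whether they contain $j$, and keep only the heavier part.

Before this step, the total mass was $W(1-2\tau_ja)$. After it, the expected natural logarithm of the total mass is
$$\ln W+\tau_j\ln\max\{a,1-a\}\ \ge\ \ln W-2\tau_ja\ \ge\ \ln\big(W(1-2\tau_ja)\big).$$
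So the expected logarithm never decreases.

At the end, the total mass is the number of survivors. They agree on $S_\xi$, and hence on every label it determines. If $u$ labels of $I$ are undetermined, there are at most $2^u$ survivors. By Proposition 2, $\mathbb Eu\le|I|/2$. Thus $|I|\ln2-4r\le\frac12|I|\ln2$, which gives $|I|\le12r$. □

#### 3.1.1. Comparison with Other Methods

Table 1 compares guarantees for Hamming loss. Our label count depends on $L$, which can be as small as $\log|\mathcal H|$. To our knowledge, no comparable guarantee of type (D) with $\rho<2$ was known.

*Table 1. Label selection under Hamming loss.*

| method | model | labels | ratio in (R) | ratio in (D) |
|---|---|---|---|---|
| Dan et al. (2018) | linear | $L$ | $L/2+O(1)$, for a given matrix | – |
| Herold et al. (2025) | any, of size $M$ | $O(M\log M/\epsilon^3)$ | $1+\epsilon$, with constant probability | – |
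| Theorem 1 | any | $O(L/\epsilon^2)$ | $1+\epsilon$ | $1+\epsilon$ |
| Theorem 1 | any | $(1+\eta)L$ | $O(\eta^{-2}\log\frac2\eta)$ | same |
| Theorem 1 | linear | $(1+\eta)L$ | $O(\eta^{-1}\log\frac2\eta)$ | same |

### 3.2. Prediction

Given $y_C$, first compute the rough estimate $h_0\in\arg\min_{h\in\mathcal H}w(\Delta(y,h))$. By (2) and the triangle inequality, every $h\in\mathcal H$ satisfies
$$\|h_0-h\|_1\le2w(\Delta(h_0,h))\le4w(\Delta(y,h)).$$
Therefore
$$\mathbb E\|h_0-h\|_1\le4\|y-h\|_1,\qquad\mathbb E\|h_0-y\|_1\le5\|y-h\|_1.\tag{3}$$

If $|T|>c/2$, both decoders return $h_0$. Otherwise, let $N=\Delta(y,h_0)$. For binary vectors,
$$\|y-h\|_1=|N|+\|h-h_0\|_1-2|N\cap\Delta(h,h_0)|.\tag{4}$$
The first term does not depend on $h$, and the second is known exactly. Only the third has to be estimated. With $v_j=\mathbf 1[j\in T]/p_j$ and $\delta=s^{-1/2}$, define
$$\ell(h)=(1+2\delta)\|h-h_0\|_1-2v\big(N\cap\Delta(h,h_0)\big).$$
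This can be computed from $y_C$. Let
$$\hat y_{\rm R}\in\arg\min_{h\in\mathcal H}\ell(h),\qquad\bar y\in\arg\min_{u\in[0,1]^d}\ \max_{h\in\mathcal H}\big(\|u-h\|_1-\ell(h)\big).\tag{5}$$

The second problem is a linear program. We obtain $\hat y_{\rm D}$ by setting coordinate $j$ to 1 with probability $\bar y_j$. This rounding preserves the expected distance to every binary vector.

### 3.3. Error Analysis

The estimation error is measured by
$$Z=\max_{h\in\mathcal H}\Big(\Big|\sum_{j\in N\cap\Delta(h,h_0)}(v_j-1)\Big|-\delta\|h-h_0\|_1\Big)\ \ge0 .$$

**Proposition 4.** *Fix $y$, $h_0$ and the scores of an accurate run. Then $\mathbb E_TZ=O(\delta|N|)$.*

*Proof.* Let $r_\xi(h)=\tau(\Delta(h,h_0)\cap F_\xi)$. Since the levels are powers of two,
$$\sum_\xi\frac{r_\xi(h)}\xi=\sum_{j\in\Delta(h,h_0)}\tau_j\sum_{\xi\ge\tau_j}\frac1\xi\le2\|h-h_0\|_1.$$
With $N_\xi=\{j\in N:\tau_j=\xi\}$, it follows that $Z\le\sum_\xi Z_\xi$, where
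$$Z_\xi=\max_{h\in\mathcal H}\Big(\Big|\sum_{j\in N_\xi\cap\Delta(h,h_0)}(v_j-1)\Big|-\frac\delta{2\xi}\,r_\xi(h)\Big).$$

If $s\xi\ge1$, then $Z_\xi=0$. Otherwise $\xi<1/4$, because $s\ge4$. Put $p=s\xi$ and $\beta=\delta/(2\xi)$. Symmetrization gives $\mathbb EZ_\xi\le\mathbb E\sup_{r\ge0}(M(r)-\beta r)$, where
$$M(r)=\frac2p\max_{h:\,r_\xi(h)\le r}\big|\chi\big(T\cap N_\xi\cap\Delta(h,h_0)\big)\big|.$$

Condition on $T$. By Proposition 3 and (F1), $\mathbb E_\chi M(r)^4\le B^2r^2$ for all $r$, with $B=O(|T\cap N_\xi|/p^2)$. We may assume $B>0$. Let $r_i=2^iB/\beta^2$. Since $M$ is nondecreasing and $(x-a)_+\le x^4/a^3$ for $x\ge 0$, $a>0$,
$$\mathbb E_\chi\sup_r\big(M(r)-\beta r\big)\le\mathbb E_\chi M(r_0)+\sum_{i\ge1}\frac{\mathbb E_\chi M(r_i)^4}{(\beta r_i/2)^3}\le\frac{9B}\beta.$$

Finally, $\mathbb E|T\cap N_\xi|=p|N_\xi|$. So $\mathbb EZ_\xi=O(|N_\xi|/(p\beta))=O(\delta|N_\xi|)$. Summing over $\xi$ completes the proof. □

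*Proof of Theorem 1 for $c\ge\kappa_0L$.* By construction, $|C|\le c$. Suppose $|T|\le c/2$. By (4), every $h\in\mathcal H$ satisfies
$$\|y-h\|_1-2Z\ \le\ \ell(h)+|N|\ \le\ \|y-h\|_1+4\delta\|h-h_0\|_1+2Z.\tag{6}$$

The left inequality, applied to $\hat y_{\rm R}$, gives $\|\hat y_{\rm R}-y\|_1\le\ell(h)+|N|+2Z$ for every $h$. It also shows that $u=y$ has value at most $|N|+2Z$ in the linear program (5). Hence $\|\bar y-h\|_1\le\ell(h)+|N|+2Z$ as well. By the right inequality in (6),
$$\max\{\|\hat y_{\rm R}-y\|_1,\ \|\bar y-h\|_1\}\le\|y-h\|_1+4\delta\|h-h_0\|_1+4Z.\tag{7}$$

The scores and $T$ are independent of $h_0$. By (3) and Proposition 4, accurate runs with $|T|\le c/2$ contribute at most $(1+O(\delta))\|y-h\|_1$ to either expected error. Two cases remain.

1. *The run is accurate and $|T|>c/2$.* Here $\mathbb E|T|\le9Ls=c/4$, so this has probability at most $4/c$ by Chebyshev's inequality. By (3), it contributes at most $(20/c)\|y-h\|_1$.
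2. *The run is not accurate.* If $y=h$, then $h_0=h$ and $Z=0$, so the error is zero. Otherwise the error is at most $d\le d\|y-h\|_1$. This case contributes at most $\|y-h\|_1/d$.

Since $\delta=6\sqrt{L/c}$ and $c<d$, the total is $(1+O(\sqrt{L/c}))\|y-h\|_1$. All steps take expected time polynomial in $d$ and $|\mathcal H|$. □

We can now compare with BR. Let $f_j$ be the classifier that BR would train for label $j$, using any base learner, and let $f=(f_1,\dots,f_d)$. We train only the $f_j$ with $j\in C$, and predict $\hat y_{\rm D}$ from $f(x)_C$. The true label vectors need not lie in $\mathcal H$.

**Corollary 1.** *For every distribution of test pairs $(x,y)$, with $\rho$ as in Theorem 1,*
$$\mathbb E\|\hat y_{\rm D}-y\|_1\le\rho\,\mathbb E\|f(x)-y\|_1+(\rho+1)\,\mathbb E\min_{h\in\mathcal H}\|y-h\|_1.$$
*In particular, if $y\in\mathcal H$ almost surely, then $O(L/\epsilon^2)$ classifiers achieve at most $1+\epsilon$ times the test Hamming loss of BR, in expectation over the algorithm's randomness.*

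*Proof.* Let $h\in\mathcal H$ be nearest to $y$. Apply (D) to the vector $f(x)$ and to $h$, and use the triangle inequality twice. □

The model $\mathcal H$ may be fitted on the same training data as the classifiers, because (D) holds for every input vector.

### 3.4. Extension to Budgets Close to $L$

For smaller budgets, we prune the support of the weights in (2).

**Proposition 5.** *Let $w\ge0$ have support of size $m$, and let $\lambda,K\ge1$. There is a set $S\subseteq\operatorname{supp}w$ such that $w(D)\le30K\,w(D\cap S)$ for all $D\in\mathcal D$, and*
$$|S|\le L+\frac m\lambda+O\Big(\frac{\lambda m\ln(4K)}K\Big).$$
*If $\mathcal H$ is linear, this holds with $\lambda=1$ and without the term $m/\lambda$.*

*Proof.* For $i\in\mathbb Z$, let $B_i=\{j:2^{-i-1}<w_j\le2^{-i}\}$ and $n_i=|B_i|$. Let $\mathcal U$ be the family of unions of members of $\mathcal D$.

*Step 1: a core that is almost a chain.* Start with $Q=\emptyset$ and process the classes in increasing order of $i$. In class $i$, look for a set $E\subseteq Q$ and a sequence $I$ in $B_i\setminus Q$ with $|I|>\lambda|E|$, such that no label of $I$ is determined by $Q\setminus E$ together with its predecessors in $I$. While such a pair exists, append $I$ to $Q$.

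Deleting all the sets $E$ that were used leaves a chain, so $|Q|\le L+m/\lambda$. Let $Q_i$ be the value of $Q$ after class $i$. For every $E\subseteq Q_i$,
$$\{V\cap B_i:V\in\mathcal U,\ V\cap Q_i\subseteq E\}\ \text{ has VC dimension at most }2\lambda|E|.\tag{8}$$
Indeed, let $I$ be shattered. Then $I\cap Q_i\subseteq E$. Each label of $I$ lies in some $D$ that avoids $Q_i\setminus E$ and the rest of $I$. So $|I\setminus Q_i|\le\lambda|E|$ by the stopping rule.

If $\mathcal H$ is linear, view the labels as linear forms on $\mathcal H$, and instead let $Q$ be a basis chosen greedily, class by class. Then $|Q|\le L$. For a shattered $I$, the set $(Q_i\setminus E)\cup I$ is a disjoint union, is independent, and lies in the span of $Q_i$. So $|I|\le|E|$, and (8) holds with $\lambda=1$.

*Step 2: counting.* Fix a nonempty class $i$, and define
$$\|V\|_i=\sum_{i'\le i}(1+i-i')\,|V\cap Q\cap B_{i'}|,\qquad\bar n_i=\sum_{i'\le i}2^{i'-i}n_{i'}.$$
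Let $0<a\le n_i$ and $\theta=a/(2\bar n_i)\le1/2$. The number of sets $E\subseteq Q_i$ with $\|E\|_i\le a$ is at most
$$\theta^{-a}\prod_{i'\le i}(1+\theta^{1+i-i'})^{n_{i'}}\le\theta^{-a}e^{a/2}.$$
By (8) and Sauer's lemma, each such $E$ accounts for at most $\theta^{-2\lambda a}(1+\theta)^{n_i}\le\theta^{-2\lambda a}e^{a/2}$ traces on $B_i$. So the sets $V\in\mathcal U$ with $\|V\|_i\le a$ have at most $e^{b(a)}$ traces on $B_i$, where
$$b(a)=3\lambda a\ln(4\bar n_i/a).$$
If $a<1$, then (8) shows that the only trace is empty.

*Step 3: adding a few labels to each class.* Put $U_0=B_i$ and $a_l=n_i/(2^lK)$. Given $U_l\subseteq B_i$ with $|U_l|\le n_i/4^l$, choose $T_l\subseteq U_l$ as follows.

- If $a_l<1$, take $T_l=\emptyset$.
- If $a_l\ge1$ and $|U_l|\le64b(a_l)$, take $T_l=U_l$ and stop.
- Otherwise, sample each label of $U_l$ with probability $64b(a_l)/|U_l|$.

In the last case, a fixed set containing a quarter of $U_l$ receives at most $8b(a_l)$ sampled labels with probability at most $e^{-2b(a_l)}$. Also $e^{-b(a_l)}<1/2$. By Step 2 and Markov's inequality, we can therefore fix $T_l$ with $|T_l|\le128b(a_l)$ such that
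$$V\in\mathcal U,\quad\|V\|_i+|V\cap T_l|\le a_l\quad\Longrightarrow\quad|V\cap U_l|\le|U_l|/4.\tag{9}$$
In the first case, the same premise gives $V\cap U_l=\emptyset$.

Now start from $V=\emptyset$. While some $D\in\mathcal D$ satisfies
$$|(D\cap U_l)\setminus V|>2^{-l}K\big(\|D\|_i+|D\cap T_l|\big),\tag{10}$$
replace $V$ by $V\cup D$. Summing (10) over these steps gives $\|V\|_i+|V\cap T_l|\le2^l|U_l|/K\le a_l$. By (9), the set $U_{l+1}=V\cap U_l$ has size at most $n_i/4^{l+1}$. We stop when it is empty, which happens at the latest when $a_l<1$.

Let $T^{(i)}=\bigcup_lT_l$. At the end of stage $l$, no $D$ satisfies (10), and this bounds $|D\cap(U_l\setminus U_{l+1})|$. Summing over $l$, and allowing for a last stage with $T_l=U_l$, gives
$$|D\cap B_i|\le3K\big(\|D\|_i+|D\cap T^{(i)}|\big),\qquad|T^{(i)}|=O\Big(\frac{\lambda n_i}K\ln\frac{4K\bar n_i}{n_i}\Big).\tag{11}$$

*Step 4: summing over classes.* Let $S=Q\cup\bigcup_iT^{(i)}$. Since $\sum_in_i\ln(\bar n_i/n_i)\le\sum_i\bar n_i\le2m$, the size bound follows from (11). Next, multiply the first inequality in (11) by $2^{-i}$ and sum over $i$. Using $\sum_{l\ge0}(1+l)2^{-l}=4$, and $2^{-i}<2w_j$ for $j\in B_i$, we obtain $w(D)\le3K\cdot(4+1)\cdot2\,w(D\cap S)$. □

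*Proof of Theorem 1 for $c<\kappa_0L$.* It suffices to treat $c=L+t$ with $t\le L$, because $t=L$ already gives a constant ratio. Draw $w$ as in (2), so that $m\le\kappa_1L$.

Suppose $S$ satisfies $w(D)\le K'w(D\cap S)$ for all $D\in\mathcal D$. Select $C=S$, and return a minimizer $h_0\in\mathcal H$ of $w(\Delta(y,h)\cap S)$. As in Section 3.2, $\|h_0-h\|_1\le4K'w(\Delta(y,h))$ for every $h\in\mathcal H$. So (D) and (R) hold with $\rho=4K'+1$. There are three choices of $S$ with $|S|\le L+t$.

1. Order $\operatorname{supp}w$ by decreasing weight, and keep the labels not determined by their predecessors. This chain contains a heaviest label of every nonempty $D$, so $K'=\kappa_1L$ works.
2. For $t\ge1$, apply Proposition 5 with $\lambda=2\kappa_1L/t$ and $K$ a large constant times $(L/t)^2\log(2L/t)$.
3. For $t\ge1$ and linear $\mathcal H$, apply it with $K$ a large constant times $(L/t)\log(2L/t)$.

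The best $S$ can be found by checking all $2^{O(L)}$ subsets of $\operatorname{supp}w$. □

## 4. Lower Bounds

The bounds in this section apply to arbitrary decoders. They come from explicit distributions of pairs $(y,h)$, and hold even if the selection is tailored to the distribution. It thus suffices to consider a fixed set $C$. Note that duplicating labels changes neither chain length nor linearity.

**Theorem 2.**

*(a) Let $\mathcal H$ be any model of chain length $L$. If $c\ge L$, its labels can be duplicated so that (R) requires $\rho\ge1+\sqrt{L/(32c)}$. If $c<L$, duplication makes the ratio required by each of (D) and (R) arbitrarily large.*

*(b) Let $c=k+t$ with $0\le t\le k$, and $\Lambda=\min\{k,(k/t)\log(2k/t)\}$. Each of (D) and (R) requires $\rho\ge\Lambda/128$ for some linear model of dimension $k$.*

*(c) If $k\le c\le k2^{k/4}/16$, then (D) requires $\rho\ge1+\frac14\sqrt{k/c}$ for some linear model of dimension $k$.*

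*Proof.* (a) Let $j_1,\dots,j_L$ be a chain. Choose $h^i,\tilde h^i\in\mathcal H$ that differ at $j_i$ and agree on $j_1,\dots,j_{i-1}$. Replace $j_i$ by a block of $m_i=M^{L+1-i}$ copies, and let $M\to\infty$. Outside block $i$, the pair $h^i,\tilde h^i$ differs in $o(m_i)$ labels.

Draw $i$ with probability proportional to $1/m_i$, and draw $h$ uniformly from $\{h^i,\tilde h^i\}$. Outside block $i$, let $y=h^i$. Inside it, let each entry of $y$ independently agree with $h$ with probability $\frac12+\gamma$. Omitting the normalizing constant of the distribution of $i$,
$$\mathbb E\|y-h\|_1=L(\tfrac12-\gamma)+o(1).$$

If $c<L$, take $\gamma=1/2$. Some block is not read, and it contributes $1/2$ to either error. The ratio is therefore unbounded.

If $c\ge L$, take $\gamma=\sqrt{L/(32c)}<1/4$. Suppose $c_i$ copies in block $i$ are read. Given $i$, the two possible laws of $y_C$ have Kullback–Leibler divergence at most $16\gamma^2c_i$. Their total variation distance is thus at most $\gamma\sqrt{8c_i}$. So each unread entry of the block is predicted wrongly with probability at least $\frac12-\gamma^2\sqrt{8c_i}$. Since $\sum_i\sqrt{c_i}\le\sqrt{Lc}$, the reconstruction error is at least $L(1-\gamma)/2-o(1)$. In the limit, the ratio is at least $(1-\gamma)/(1-2\gamma)>1+\gamma$.

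(b), (c) Index the labels by $a\in\mathbb F_2^k$, each with the same large number of copies. Draw $u\in\mathbb F_2^k$ uniformly and set $h_a=\langle a,u\rangle$. Obtain $y$ by flipping each entry independently with probability $\eta\le1/2$, so that $\mathbb E\|y-h\|_1=\eta d$. We may assume $|C|=c$.

Let $\pi$ be the posterior of $u$ given $y_C$, and $P=\mathbb E\max_u\pi(u)$. A guess of $h_a$ is wrong with conditional probability at least $\frac12(1-|\hat\pi(a)|)$, where $\hat\pi(a)=\sum_u\pi(u)(-1)^{\langle a,u\rangle}$. By Parseval's identity, the average of $\hat\pi(a)^2$ is $\sum_u\pi(u)^2\le\max_u\pi(u)$. Thus every decoder satisfies
$$\mathbb E\|\hat y-h\|_1\ge\tfrac12(1-\sqrt P)\,d.\tag{12}$$

Moreover, $P=2^{-k}\sum_{y_C}\max_u\Pr(y_C\mid u)$. For $q\ge1$, bounding the maximum by an $\ell_q$ norm and applying Hölder's inequality gives
$$P^q\le2^{(c-k)(q-1)}\big(\eta^q+(1-\eta)^q\big)^c.\tag{13}$$

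For (c), take $\gamma=\frac14\sqrt{k/c}$, $\eta=\frac12-\gamma$ and $q=2$. Then $P^2\le2^{-k}(1+4\gamma^2)^c\le2^{-k/2}$, so $\sqrt P\le2^{-k/8}\le\gamma$. By (12), $\rho\ge(1-\gamma)/(1-2\gamma)\ge1+\gamma$.

For (b), first note that $\rho\ge1$ is necessary. For (R), this follows from (a). For (D), an input in $\mathcal H$ must be returned unchanged, and comparing it with another member of $\mathcal H$ gives $\rho\ge1$. So assume $\Lambda\ge128$.

Take $\eta=8/\Lambda$ and $q=1+1/\log(1/\eta)\le2$. Then $\eta^q=\eta/2$, so $\eta^q+(1-\eta)^q\le e^{-\eta/2}$. For $t\ge1$, we have $1/\eta\ge\sqrt{2\Lambda}\ge\sqrt{2k/t}$, and hence
$$t(q-1)\le\frac{2t}{\log(2k/t)}\le\frac{2k}\Lambda.$$
The resulting bound on $t(q-1)$ also holds for $t=0$. By (13), $P^q\le e^{2k/\Lambda-4k/\Lambda}\le e^{-2}$, so $P\le1/e$.

By (12), the error against $h$ is at least $0.19d$. At an unread label, an error probability $x$ against $h$ becomes $\eta+(1-2\eta)x$ against $y$. So the error against $y$ is at least $0.19d-c$. For large $d$, both errors exceed $d/6$, and $\rho\ge1/(6\eta)=\Lambda/48$. □

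The two theorems settle the CSSP for Hamming loss over $\mathbb F_2$. Let $\rho^*(k,c)$ be the smallest number with the following property. Every binary matrix $\mathbf Y$ has a set of at most $c$ columns from which a single decoder, applied to each row, reconstructs $\mathbf Y$ with at most
$$\rho^*(k,c)\cdot\min_{\operatorname{rank}_{\mathbb F_2}\mathbf B\le k}\|\mathbf Y-\mathbf B\|_0$$
wrong entries. Here $\|\cdot\|_0$ counts nonzero entries.

**Corollary 2.** *For all $c\ge k\ge1$,*
$$\rho^*(k,c)=\begin{cases}\Theta\big(\min\{k,\ (k/t)\log(2k/t)\}\big)&\text{if }c=k+t\le2k,\\[2pt]1+\Theta\big(\sqrt{k/c}\big)&\text{if }c\ge2k.\end{cases}$$

*Proof.* Apply (R) to a $k$-dimensional space containing the rows of an optimal $\mathbf B$. Sum over the rows of $\mathbf Y$, and fix an outcome of the selection that is no worse than average.

For the lower bounds, use Theorem 2(a) with $\mathcal H=\mathbb F_2^k$, and Theorem 2(b). Choose $\mathbf Y$ so that the empirical distribution of its rows approaches the distribution of $y$. There are finitely many selections and decoders, so the bounds pass to the limit. □

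## 5. Conclusion

We showed that the number of classifiers needed to match binary relevance is bounded in terms of the chain length of the label model, independently of the number of labels. A factor $1+\epsilon$ is achieved with $O(L/\epsilon^2)$ labels, and a constant factor with any fixed proportion above $L$. For reconstruction, both the threshold $L$ and the rate $\sqrt{L/c}$ are optimal for every model once labels may be duplicated. Over linear models, the worst-case reconstruction ratio is determined at every budget.

Two limitations remain. For nonlinear models with $L+t$ labels, the upper bound can exceed the lower bound by a factor of up to $L/t$. Also, the running time is polynomial in an explicit list of $\mathcal H$. This suits prototype models but is exponential in the dimension of a linear model, and the cost of fitting $\mathcal H$ is not included.
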